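# The Least Gain for Prescribed Time Leader Estimation by a Unit Vector Observer on Undirected Graphs with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prescribed time distributed observer of An, Wang, Fan, Liu and Wang meets its deadline through a gain that tends to infinity, and rejects the leader's unknown input through a unit vector term. This paper asks what gain the unit vector term needs in order to meet the deadline alone. The $N$ followers share one constant gain $\alpha$, use the Euclidean unit vector, and communicate over a fixed undirected graph rooted at the leader. The initial errors are at most $R$, the leader's state matrix has norm at most $\sigma$, and its input term is at most $\gamma$. First, it is proved that $\alpha\ge\gamma+C\sqrt N R\max\{1/T,\sigma\}$ gives exact estimation from time $T$ on, for all edge weights and in every dimension. The constant $C$ is absolute, although large. Then, in dimension at least two, the same condition with a smaller absolute constant is shown to be necessary in the worst case. The least excess gain $\alpha-\gamma$ is thus determined up to an absolute factor.

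**Keywords:** distributed observer; prescribed time; unit vector control; unknown leader input; settling time.

## 1. Introduction

Formation tracking of heterogeneous multi-agent systems is commonly split into two tasks. Each follower first estimates the leader's state and then tracks a reference built from the estimate. An et al. [1] complete both tasks in prescribed time. Their observer contains a gain proportional to $1/(T-t)$, of the kind used for consensus in [2], and a unit vector term whose gain dominates the leader's unknown input.

The singular gain requires a common clock, and such gains are sensitive to noise [3]. The unit vector term is bounded, and it already gives finite time convergence for bounded initial errors if its gain is large enough. It is therefore natural to ask how far this gain must exceed the input bound for the singular gain to be unnecessary, whatever the weights of the network.

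Sign-based consensus and estimation go back to [4, 5]. For scalar states the settling time can be read off from the extreme agents [4]. The vector case differs, because an extreme agent may move almost tangentially. Conditions for finite time convergence of such direction-preserving protocols are given in [6]. For an integrator leader, the quadratic Lyapunov function used in [1] leads to the sufficient condition

$$\alpha-\gamma\ \ge\ \sqrt{\frac{N\lambda_{\max}(H)}{\lambda_{\min}(H)}}\;\frac RT, \tag{1}$$

where $H$ is the pinned Laplacian (see Section 4). For fixed $N\ge2$, the right side is unbounded over the weights. The dependence of the required amplitude on the graph spectrum is also raised in the survey [7]. The closest weight-free bounds concern leaderless gathering at unit speed. There, convex hull arguments give time $O(NR)$ in the plane and $O(N^{3/2}R)$ in space; see [8] and the work cited there.

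This paper considers a fixed undirected graph, a common gain and bounded initial errors. Its contributions are as follows.

(1) The condition number in (1) is replaced by an absolute constant. The result covers every linear leader with bounded input and is uniform in the state dimension.

(2) The factor $\sqrt N$ is proved necessary, already on a weighted path in the plane. The dependence on $R,T,\sigma$ and $\gamma$ is sharp as well, up to an absolute factor in $\alpha-\gamma$.

(3) The analysis counts the slow modes of the network, in place of following a quadratic energy. The leader's input is absorbed into fictitious pinning weights.

Section 2 states the problem and three lemmas. Section 3 proves the two bounds. Section 4 gives examples, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm. $\mathbf 1$ is the all-ones vector and $\mathbf 1_i$ is the $i$th coordinate vector. A *field* $p=(p_i)$ assigns a scalar or a vector to each follower. Matrices act on fields by $(Jp)_i=\sum_jJ_{ij}p_j$. Write $|p|=(\|p_i\|)_i$ and $\mathcal E_J(p)=\sum_ip_i\cdot(Jp)_i$. For a scalar field $\phi$, write $\phi p=(\phi_ip_i)$. The order $\le$ is entrywise, and $\preceq$ is the order of quadratic forms. Differential inequalities hold almost everywhere.

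## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory

The followers are joined by constant weights $a_{ij}\ge0$, with Laplacian $L$. Follower $i$ is joined to the leader by a constant weight $b_i\ge0$. Set $H=L+\mathrm{diag}\{b_i\}$, so that $H\mathbf 1=b$.

**Assumption 1.** $a_{ij}=a_{ji}$, and every follower is reachable from the leader.

A symmetric matrix is called *Laplace-type* if its off-diagonal entries are nonpositive and its row sums are nonnegative. Under Assumption 1, $H$ is Laplace-type and positive definite, and

$$\mathcal E_H(p)=\sum_{i<j}a_{ij}\|p_i-p_j\|^2+\sum_ib_i\|p_i\|^2 .$$

### 2.2. Problem Formulation

The leader is $\dot x_0=A_0x_0+B_0u_0$, with $x_0\in\mathbb R^{n_0}$ and $u_0$ measurable and unknown. Follower $i$ runs

$$\dot\xi_i=A_0\xi_i-\alpha s_i,\qquad \eta_i=\sum_ja_{ij}(\xi_i-\xi_j)+b_i(\xi_i-x_0). \tag{2}$$

Here $s_i=\eta_i/\|\eta_i\|$ if $\eta_i\ne0$, and $\|s_i\|\le1$ otherwise. Thus solutions are understood in the sense of Filippov. This is the observer of [1] with both linear coupling terms removed, equal gains, and the identity as the matrix inside the sign.

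**Assumption 2.** $\|A_0\|\le\sigma$, $\|B_0u_0(t)\|\le\gamma$, and $\|\xi_i(0)-x_0(0)\|\le R$ for all $i$.

Fix $N$, $n_0$, numbers $R,T>0$ and numbers $\sigma,\gamma\ge0$. A gain $\alpha>0$ is *admissible* if every solution of (2) satisfies

$$\xi_i(t)=x_0(t)\quad\text{for all } i \text{ and all } t\ge T$$

whenever Assumptions 1 and 2 hold. The problem is to determine the infimum $\alpha^*$ of the admissible gains. Put $\bar T=\min\{T,1/\sigma\}$, with $1/0=\infty$.

### 2.3. Related Lemmas

The first lemma collects standard facts on M-matrices and Kron reduction; see [9].

**Lemma 1.** *Let $J$ be Laplace-type and positive definite. Then $J^{-1}\ge0$. For a nonempty index set $\mathcal A$ with complement $\mathcal S$, put*

$$J^{\mathcal A}=J_{\mathcal{AA}}-J_{\mathcal{AS}}J_{\mathcal{SS}}^{-1}J_{\mathcal{SA}},\qquad \Pi=\big[\,I,\ -J_{\mathcal{AS}}J_{\mathcal{SS}}^{-1}\big].$$

*(i) $J^{\mathcal A}$ is Laplace-type and positive definite, and $\Pi\ge0$. Every field satisfies $J^{\mathcal A}p_{\mathcal A}=\Pi Jp$ and $\mathcal E_{J^{\mathcal A}}(p_{\mathcal A})\le\mathcal E_J(p)$.*

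*(ii) Every $p_{\mathcal A}$ has a unique extension with $(Jp)_{\mathcal S}=0$, called harmonic. Its values lie in the convex hull of $0$ and the values of $p_{\mathcal A}$, and it satisfies $(Jp)_{\mathcal A}=J^{\mathcal A}p_{\mathcal A}$.*

**Lemma 2.** *If $J$ is Laplace-type, $\phi$ is scalar and $|p|\le\mathbf 1$, then*

$$\Big|\mathcal E_J(\phi p)-\sum_i\phi_i^2\,p_i\cdot(Jp)_i\Big|\le\sum_{i<j}(-J_{ij})(\phi_i-\phi_j)^2\le\mathcal E_J(\phi).$$

*Proof.* Expansion shows that the difference equals $\sum_{i<j}(-J_{ij})(p_i\cdot p_j)(\phi_i-\phi_j)^2$. This is the usual ground state identity. ∎

**Lemma 3.** *Under Assumption 1, the field $u=H^{-1}\mathbf 1_o$ satisfies $\mathcal E_H(\sqrt u)\le N$ for every follower $o$.*

*Proof.* Number the followers so that $u_1\ge\dots\ge u_N\ge0$. For each $k$,

$$\sum_{i\le k<j}a_{ij}(u_i-u_j)+\sum_{i\le k}b_iu_i=\sum_{i\le k}(Hu)_i\le1 .$$

All terms are nonnegative, and every edge occurs for at least one $k$. Sum over $k$ and use $(\sqrt{u_i}-\sqrt{u_j})^2\le|u_i-u_j|$. ∎

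## 3. Main Result

A sufficient gain is derived first. A network on which it is needed, up to a constant factor in $\alpha-\gamma$, is constructed afterwards.

### 3.1. The Design of the Weight-Independent Gain

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that*

$$\alpha\ \ge\ \gamma+C\sqrt N\,R\max\{1/T,\sigma\},\qquad C=10^8 . \tag{3}$$

*Then every solution of (2) satisfies $\xi_i(t)=x_0(t)$ for all $i$ and all $t\ge T$.*

*Proof.* **Step 1: normalization.** Set

$$e_i=\frac{\exp(-\sigma t)}{R}(\xi_i-x_0),\qquad \theta(t)=\frac\alpha R\int_0^t\exp(-\sigma t')\,dt',\qquad \rho=\frac\gamma\alpha<1 .$$

Use $\theta$ as time and call it $t$ again. From now on $\eta=He$, which leaves $s$ unchanged. Then

$$\dot e_i=A(t)e_i-s_i+w(t),\qquad \|w\|\le\rho,\qquad\|e_i(0)\|\le1. \tag{4}$$

In the original time, $w=-B_0u_0/\alpha$ and $A=(R/\alpha)\exp(\sigma t)(A_0-\sigma I)$. In particular $v\cdot Av\le0$ for every vector $v$.

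Put $h=800\sqrt N$ and $S=5h$. By (3),

$$\theta(\bar T)\ge\frac{\alpha\bar T}{2R}\ge\frac{5\cdot10^7\sqrt N}{1-\rho}>S,\qquad \|A\|\le\frac{6R}{\alpha\bar T}\le\frac1S\ \text{ on }[0,\theta(\bar T)]. \tag{5}$$

**Step 2: monotonicity.** Let $s-w$ denote the field $(s_i-w)$. Define

$$r_i=\|\eta_i\|,\qquad D_i=s_i\cdot(H(s-w))_i,\qquad M=\mathrm{diag}\{r_i\},\qquad D=\mathrm{diag}\{D_i\}.$$

By (4), $\dot\eta_i=A\eta_i-(H(s-w))_i$. If $\eta_i\neq0$, then

$$D_i=\sum_ja_{ij}(1-s_i\cdot s_j)+b_i(1-s_i\cdot w)\ge0 .$$

At almost every time with $\eta_i=0$ one has $\dot\eta_i=0$, hence $(H(s-w))_i=0$ and $D_i=0$. Therefore

$$\dot r_i\le-D_i\le0 . \tag{6}$$

The *active set* $\mathcal A=\{i:r_i>0\}$ can thus only shrink. It is constant on each of finitely many intervals, called *phases*. Once it is empty, $e=0$ for all later times.

Within a phase, $e$ and $s-w$ are harmonic off $\mathcal A$. Let $a^{\mathcal A}_{ij}$ and $b_i^{\mathcal A}$ be the weights of $H^{\mathcal A}$. Lemma 1 gives

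$$D_i=\tfrac12\sum_{j\in\mathcal A}a^{\mathcal A}_{ij}\|s_i-s_j\|^2+b^{\mathcal A}_i(1-s_i\cdot w),\qquad i\in\mathcal A . \tag{7}$$

**Step 3: separating the leader's input.** Define a field $z$ with $z(0)=e(0)$ as follows. Within a phase, $z$ is harmonic off $\mathcal A$ and

$$\dot z_i=Az_i-(H^{\mathcal A}z_{\mathcal A})_i/r_i,\qquad i\in\mathcal A . \tag{8}$$

At an index maximizing $\|z_i\|$ one has $z_i\cdot(H^{\mathcal A}z_{\mathcal A})_i\ge0$. Hence $|z|\le\mathbf 1$. If $i$ stays active at the end of the phase, then $r_i$ is bounded below, so $z_i$ has a limit. These limits start the next phase. If $\mathcal A=\emptyset$, set $z=0$.

Let $\zeta=e-z$ and $y=H\zeta=\eta-Hz$. The field $y$ vanishes off $\mathcal A$. It is claimed that

$$H^{-1}|y(t)|\le t\,\mathbf 1 . \tag{9}$$

By Lemma 1(ii), it suffices to bound $(H^{\mathcal A})^{-1}|y_{\mathcal A}|$. Within a phase, $\dot\zeta_i=A\zeta_i-y_i/r_i+w$ for $i\in\mathcal A$. The sign pattern of $H^{\mathcal A}$ then gives

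$$\tfrac{d}{dt}|y_{\mathcal A}|\le-H^{\mathcal A}\big(\|y_i\|/r_i\big)_{i\in\mathcal A}+b^{\mathcal A}.$$

Multiplying by $(H^{\mathcal A})^{-1}\ge0$ yields $\frac d{dt}(H^{\mathcal A})^{-1}|y_{\mathcal A}|\le\mathbf 1$.

Suppose now that the active set changes to $\mathcal A'\neq\emptyset$ at time $t$. Take a limit point $\zeta^-$ of $\zeta$ from the left, and put $v=H^{-1}|H\zeta^-|\le t\mathbf 1$. Lemma 1(i) gives

$$|y_{\mathcal A'}(t)|=|\Pi H\zeta^-|\le\Pi Hv=H^{\mathcal A'}v_{\mathcal A'} .$$

So the bound passes to the next phase. Since $y(0)=0$, this proves (9).

It follows that $\|e_i\|\le1+t$, and so $\|\dot e_i\|\le4$ on $[0,S]$. Introduce the constant fictitious pinning weights

$$c_i=\int_0^S\|y_i\|\,dt,\qquad \tilde H=H+\mathrm{diag}\{c_i\}.$$

By (9), they satisfy

$$H^{-1}c\le\tfrac12S^2\,\mathbf 1 . \tag{10}$$

**Step 4: counting the slow modes.** Let $\tau_1(t)\ge\dots\ge\tau_N(t)\ge0$ be the eigenvalues of $\tilde H^{-1}M(t)$. By (6), each is nonincreasing in time. With $\delta=20$, define

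$$m(t)=\#\{k:\tau_k(t)>120\},\qquad \nu(t)=\sum_k\frac{\tau_k}{\delta+\tau_k}\in[0,N].$$

The aim of this step is the inequality

$$\dot\nu\le-m/640\quad\text{on }[1,S]. \tag{11}$$

Put $G=(\delta\tilde H+M)^{-1}\ge0$ and $P=GM\ge0$. Then $I-P=\delta G\tilde H$. Since $\tilde H\mathbf 1\ge c\ge0$, it follows that $P\mathbf 1\le\mathbf 1$ and $\delta Gc\le\mathbf 1$.

The field $\hat z=\int_{t-1}^t\big(z(t')+e(t)-e(t')\big)dt'$ satisfies $\|\hat z_i\|\le3$. Moreover,

$$\eta(t)=H\hat z+\int_{t-1}^ty\,dt'=\tilde H\hat z+f,\qquad |f|\le4c .$$

Since $Ps=G\eta$, this gives

$$\|(Ps)_i\|\le\frac6\delta+\frac4\delta=\frac12 . \tag{12}$$

Next, $s_i\cdot(Hs)_i\le D_i+b_i$. The first inequality of Lemma 2 therefore gives, for every scalar field $\phi$,

$$\mathcal E_{\tilde H}(\phi s)\le\phi^T(\tilde H+D)\phi . \tag{13}$$

Two consequences of (12) and (13) are needed.

*(a) A bound on $M$.* The matrix $J=M(I-P)$ is Laplace-type. Also $J=\delta\tilde H-\delta^2\tilde HG\tilde H\preceq\delta\tilde H$. By (12), $s_i\cdot(Js)_i\ge r_i/2$. Lemma 2 and (13) yield

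$$\tfrac12\phi^TM\phi\le\mathcal E_J(\phi s)+\mathcal E_J(\phi)\le\delta\,\phi^T(D+2\tilde H)\phi .$$

Let $\mu_1\ge\dots\ge\mu_N\ge0$ be the eigenvalues of $\tilde H^{-1}D$. The min-max principle gives $\tau_k\le40(\mu_k+2)$. Hence $\mu_k>1$ for $k\le m$. With $K=(\tilde H+D)^{-1}$,

$$\mathrm{tr}(DK)=\sum_k\frac{\mu_k}{1+\mu_k}\ge\frac m2 . \tag{14}$$

*(b) A bound on the diagonal of $G\tilde HG$.* Fix $i\in\mathcal A$ and take $\phi=K\mathbf 1_i/K_{ii}$. Lemma 1(ii), applied to $\tilde H+D$, shows that $0\le\phi_j\le\phi_i=1$. Also $\phi^T(\tilde H+D)\phi=1/K_{ii}$. By (13), both $\mathcal E_{\tilde H}(\phi)$ and $\mathcal E_{\tilde H}(\phi s)$ are at most $1/K_{ii}$. For $p=\phi$ and for $p=\phi s$, the Cauchy–Schwarz inequality gives

$$\|((I-P)p)_i\|=\delta\|(G\tilde Hp)_i\|\le\beta,\qquad \beta:=\delta\sqrt{(G\tilde HG)_{ii}/K_{ii}} .$$

Now write

$$s_i=((I-P)(\phi s))_i+(Ps)_i-\big(P((\mathbf 1-\phi)s)\big)_i .$$

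The last term has norm at most $(P(\mathbf 1-\phi))_i\le((I-P)\phi)_i\le\beta$. Since $\|s_i\|=1$, inequality (12) gives $1\le\frac12+2\beta$. That is,

$$(G\tilde HG)_{ii}\ge\frac{K_{ii}}{16\delta^2},\qquad i\in\mathcal A. \tag{15}$$

Finally, $\nu=N-\delta\,\mathrm{tr}(G\tilde H)$ is absolutely continuous, and $D_i=0$ off $\mathcal A$. By (6), (15) and (14),

$$\dot\nu=\delta\sum_i\dot r_i\,(G\tilde HG)_{ii}\le-\frac{\mathrm{tr}(DK)}{16\delta}\le-\frac m{640}.$$

This proves (11).

**Step 5: decay of the remaining modes.** It is claimed that, for every fixed scalar field $\phi$ and every $t_0\in[0,S-h]$,

$$\phi^TM(t_0)\phi\le120\,\mathcal E_{\tilde H}(\phi)\quad\Longrightarrow\quad\phi^TM(t_0+h)\phi\le\frac{3000}h\,\mathcal E_{\tilde H}(\phi). \tag{16}$$

Normalize $\mathcal E_{\tilde H}(\phi)=1$, and set

$$W=\sum_i\phi_i^2r_i,\qquad Y=\sum_i\phi_i^2\|y_i\|,\qquad Z=\sum_i\phi_i^2\,z_i\cdot\eta_i .$$

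Then $|Z|\le W\le120$ for $t\ge t_0$, and $\int_0^SY\,dt=\sum_ic_i\phi_i^2\le1$. The function $Z$ is continuous across phases, because $z_i$ can be discontinuous only where $\eta_i=0$. One may assume $W(t_0+h)>0$.

By (8), the identity $Hz=\eta-y$ and the bound $2\|A\|\le\frac14$,

$$\dot Z\le-\tfrac34W+Y+|X|,\qquad X=\sum_{i\in\mathcal A}\phi_i^2\,z_i\cdot\big(H^{\mathcal A}(s-w)\big)_i .$$

To bound $X$, work on the reduced graph. Let $\Delta$ denote the difference along an edge, and let a bar denote the mean over its two ends. Summation by parts gives

$$X=\sum_{i<j}a_{ij}^{\mathcal A}\big(\bar\phi\,\Delta(\phi z)+\overline{\phi z}\,\Delta\phi\big)\cdot\Delta s+\sum_ib_i^{\mathcal A}\phi_i^2\,z_i\cdot(s_i-w).$$

Both $\bar\phi^{\,2}$ and $\|\overline{\phi z}\|^2$ are at most $\overline{\phi^2}$. Also $\|s_i-w\|^2\le2(1-s_i\cdot w)$, so (6) and (7) imply

$$Q:=\sum_{i<j}a_{ij}^{\mathcal A}\,\overline{\phi^2}\,\|\Delta s\|^2+\sum_ib_i^{\mathcal A}\phi_i^2\|s_i-w\|^2\le2|\dot W| .$$

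Lemma 1 gives $\mathcal E_{H^{\mathcal A}}(\phi)\le1$. Lemma 2 then gives $\mathcal E_{H^{\mathcal A}}(\phi z)\le W+Y+1$. By Cauchy–Schwarz,

$$|X|\le\sqrt Q\,\big(\sqrt{W+Y+1}+1\big)\le2\sqrt{|\dot W|\,(122+Y)} .$$

Put $q=\frac d{dt}(1/W)=|\dot W|/W^2$. Then

$$\frac d{dt}\frac ZW\le-\frac34+\frac YW+2\sqrt{122q}+2\sqrt{qY}+qW .$$

Use $2\sqrt{122q}\le\frac14+488q$ and $2\sqrt{qY}\le qW+Y/W$, together with $W\le120$. This gives

$$\frac d{dt}\frac ZW\le-\frac12+\frac{2Y}W+728\,q .$$

Integrate over $[t_0,t_0+h]$. Since $W$ is nonincreasing and $|Z/W|\le1$,

$$-2\le-\frac h2+\frac{730}{W(t_0+h)} .$$

As $h\ge8$, it follows that $W(t_0+h)\le2920/h$. This proves (16).

**Step 6: eliminating the slow modes.** Inequalities (11) and (16) are now applied alternately.

On $[h,2h]$, inequality (11) and the monotonicity of $m$ give $m(2h)\le640N/h$.

On $[2h,3h]$, apply (16) to the span of the eigenvectors with $\tau_k(2h)\le120$. The min-max principle gives $\tau_k(3h)\le3000/h$ for $k>m(2h)$. Hence

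$$\nu(3h)\le\frac{640N}h+\frac{150N}h=\frac{790N}h .$$

If $m(4h)\ge1$, then (11) on $[3h,4h]$ gives $h/640\le790N/h$. This contradicts $h=800\sqrt N$. Thus $m(4h)=0$.

On $[4h,5h]$, implication (16) therefore applies to every $\phi$, and

$$M(S)\preceq\frac{3000}h\,\tilde H . \tag{17}$$

**Step 7: exact convergence.** Fix a follower $o$, and let $u=H^{-1}\mathbf 1_o$. Define $U=\sum_iu_ir_i\ge0$. Test (17) with $\phi=\sqrt u$. By Lemma 3 and (10),

$$U(S)\le\frac{3000}h\Big(N+\frac{S^2}2\Big)\le3.1\cdot10^7\sqrt N .$$

By (7), $D_i\ge(1-\rho)b_i^{\mathcal A}$ on $\mathcal A$, while $D_i=0$ elsewhere. Hence, as long as $o$ is active,

$$\dot U\le-\sum_i(H^{-1})_{oi}D_i\le-(1-\rho)\big((H^{\mathcal A})^{-1}b^{\mathcal A}\big)_o=-(1-\rho).$$

Every follower is therefore inactive by time $S+3.1\cdot10^7\sqrt N/(1-\rho)$. By (5), this is earlier than $\theta(\bar T)$. Step 2 shows that $e=0$ from then on. ∎

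**Remark 1.** The constant has not been optimized, so (3) is a scaling law and not a practical tuning rule. The correction in (2) has norm at most $\alpha$ and needs no clock. In exchange, the bound $R$ must be known, which [1] does not require. The formation controller of [1] uses its observer only through the identity $\xi_i=x_0$ after the first deadline, and (2) supplies this identity.

**Remark 2.** Step 5 is modeled on the fact that a pursuer confined to a bounded region must keep turning, and that turning shortens its distance to the target [10]. Traces of the form $\nu$ are known as mean numbers of roots of random spanning forests [11]. Neither result is used in the proof.

### 3.2. The Design of a Worst-Case Network

**Theorem 2.** *Let $n_0\ge2$ and*

$$0<\alpha<\gamma+\tfrac1{48}\sqrt N\,R\max\{1/T,\sigma\}. \tag{18}$$

*Then there are a weighted path, a leader and initial estimates satisfying Assumptions 1 and 2 for which no solution of (2) has zero error at time $T$. Consequently,*

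$$\frac1{48}\le\frac{\alpha^*-\gamma}{\sqrt N\,R\max\{1/T,\sigma\}}\le10^8 .$$

*Proof.* Take the path with $a_{k,k+1}=2^k$, $b_1=1$ and all other weights zero. Take $A_0=\sigma I$ and $B_0u_0=-\gamma v$, where the unit vector $v$ is chosen below. The change of variables in Step 1 gives

$$\dot e_k=-s_k+\rho v,\qquad \rho=\gamma/\alpha,\qquad\theta(T)\le\alpha\bar T/R .$$

In particular $v\cdot\dot e_k\ge-(1-\rho)$. If $\rho\ge1$, the initial errors $e_k(0)=v$ never vanish.

Let $\rho<1$. By (18),

$$\theta(T)<\frac{\sqrt N}{48(1-\rho)} . \tag{19}$$

Starting from $e_k(0)=v$, convergence takes time at least $1/(1-\rho)$. This settles the case $N\le96$.

Let $N\ge97$, and put

$$n=\lfloor(N-1)/2\rfloor\ge48,\qquad\omega=\sqrt{48/n}\le1,\qquad t^*=\frac1{4\omega}\ge\frac{\sqrt N}{48}.$$

Identify a plane in $\mathbb R^{n_0}$ with $\mathbb C$, and choose $e_k(0)=\exp(\mathrm i\omega k)$. Suppose that some solution vanishes at time $\theta(T)$. Extend it by zero to all later times, which again gives a solution.

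The points $p_k=e_k-\rho tv$ satisfy $\dot p_k=-s_k$. For $1<k<N$, the vector $\eta_k$ is a positive multiple of

$$p_k-\tfrac23p_{k+1}-\tfrac13p_{k-1}.$$

This operator multiplies $\exp(\mathrm i\omega k)$ by $\lambda=1-\cos\omega-\frac{\mathrm i}3\sin\omega$, and

$$|\lambda|\ge\frac\omega4,\qquad\frac{\mathrm{Re}\,\lambda}{|\lambda|}\le3\tan\frac\omega2\le2\omega .$$

The infinite path has the exact solution $\hat p_k=\chi(t)\exp(\mathrm i\omega k)$, where $\dot\chi=-\lambda\chi/|\lambda\chi|$ and $\chi(0)=1$. On $[0,t^*]$,

$$|\chi|=1-t\,\frac{\mathrm{Re}\,\lambda}{|\lambda|}\ge\frac12,\qquad|\lambda\chi|\ge\frac\omega8 .$$

This solution does not depend on $v$. Choose $v$ to be the direction of $\hat p_{n+1}(t^*)$.

The two solutions are compared by a finite propagation argument of Lieb–Robinson type [12]. If $s$ is any permitted value of the sign of a vector $g$, and $\hat g\neq0$, then

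$$\big\|s-\hat g/\|\hat g\|\big\|\le2\|g-\hat g\|/\|\hat g\| .$$

Let $E_j=\max_{|k-n-1|\le j}\|p_k-\hat p_k\|$. On $[0,t^*]$ it follows that

$$E_j(t)\le\frac{32}\omega\int_0^tE_{j+1}\,dt'\quad(0\le j<n),\qquad E_n(t)\le2t^* .$$

Since $32t^*/\omega=n/6$, iteration gives

$$E_0(t^*)\le2t^*\frac{(n/6)^n}{n!}\le\sqrt n\,2^{-n}<\frac12 .$$

Hence $v\cdot e_{n+1}(t^*)>\rho t^*$. This component decreases at rate at most $1-\rho$. It is therefore still positive at time $t^*/(1-\rho)$. By (19), that time is later than $\theta(T)$, which is a contradiction.

The bounds on $\alpha^*$ follow from this and Theorem 1. ∎

## 4. Examples

The following examples are computed exactly, and no numerical simulation is used.

**Example 1 (the spectral rule).** Let $A_0=0$ and $V=\mathcal E_H(\xi-x_0)$. In the original variables, for $\alpha>\gamma$,

$$\dot V\le-2(\alpha-\gamma)\sum_i\|\eta_i\|\le-2(\alpha-\gamma)\sqrt{\lambda_{\min}(H)V}.$$

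Together with $V(0)\le N\lambda_{\max}(H)R^2$, this gives (1). On the path of Theorem 2, $\lambda_{\max}(H)\ge2^{N-1}$ and $\lambda_{\min}(H)\le1/N$. Rule (1) thus asks for an excess gain of at least $N2^{(N-1)/2}R/T$. By Theorems 1 and 2, the true requirement for $n_0\ge2$ has order $\sqrt NR/T$.

**Example 2 (scalar states).** Let $n_0=1$ in (4). If the largest error is positive, Assumption 1 shows that some follower attaining it has $\eta_i>0$. This error therefore decreases at rate at least $1-\rho$. The smallest error is treated symmetrically. Hence $\alpha\ge\gamma+2R\max\{1/T,\sigma\}$ suffices for every $N$, and Theorem 2 needs $n_0\ge2$.

**Example 3 (a directed ring).** Let $\sigma=\gamma=0$ and $\eta_k=(1+\varepsilon)e_k-e_{k+1}$, with indices modulo $N\ge3$. Start from $e_k(0)=\exp(2\pi\mathrm ik/N)$. The polygon stays regular and vanishes at normalized time $|\lambda|/\mathrm{Re}\,\lambda$, where $\lambda=1+\varepsilon-\exp(2\pi\mathrm i/N)$. As $\varepsilon\downarrow0$, this tends to $1/\sin(\pi/N)$, the classical time of cyclic pursuit [13]. Directed graphs with unknown weights thus require $\alpha\ge NR/(\pi T)$, and Theorem 1 needs the symmetry in Assumption 1.

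## 5. Conclusion

For the Euclidean unit vector observer with a common gain on a fixed undirected graph, the worst-case cost of a deadline has been determined up to an absolute factor. In dimension at least two, the gain must exceed the leader's input bound by an amount of order $\sqrt NR\max\{1/T,\sigma\}$, and an amount of this order suffices for all weights. The optimal constant, unequal gains and a nonscalar matrix inside the sign are not treated here.
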